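# When Hypo-Convergence Implies Tightness: Sharp Convexity Conditions for Posterior Consistency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For i.i.d. observations from a dominated model, and a prior with the true density in its Kullback–Leibler support, the hypo-Strong Law of Large Numbers gives posterior consistency provided that the posteriors are tight. Working in the Hellinger topology, we determine when convexity makes this proviso superfluous. On $L_1$-closed models stable under normalized power means of order $p$, it does so exactly when $0<p\le 1$. For concave log-likelihoods on closed bounded convex subsets of a separable Banach space whose norm induces the Hellinger topology, it does so exactly when the space is reflexive. The main counterexample is an exponential family in which the law holds under every parameter and the prior has full Kullback–Leibler support, yet the posterior is consistent only at countably many points.

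*Keywords:* CONSISTENCY; CONVEX MODELS; HYPO-CONVERGENCE; REFLEXIVITY; TIGHTNESS.

## 1. INTRODUCTION

Salinetti (2003) proposed the hypo-Strong Law of Large Numbers (hypo-SLLN) as a tool for posterior consistency. She proved that, under this law and Kullback–Leibler support, the posteriors are consistent if and only if they are tight. In the discussion of that paper, Ghosal and van der Vaart objected that proving tightness may be nearly as difficult as proving consistency.

Apart from compactness, the paper names one situation where tightness is automatic: the parameter space is convex and *locally compact*, and the log-likelihood is concave. Local compactness excludes most nonparametric models. We ask how far it can be removed.

The established sufficient conditions for Hellinger consistency are global. They bound the entropy of a sieve (Barron et al., 1999; Ghosal et al., 1999), a sum of square roots of prior masses (Walker, 2004), or an empirical process (Choi and Ramamoorthi, 2008). Closest to our subject are conditions on the supremum of the likelihood ratio, over the whole model (Walker and Hjort, 2001) or over sets where the posterior concentrates (Bariletto and Walker, 2026). The hypo-SLLN is local: it concerns shrinking neighborhoods of one parameter at a time.

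We show that on a convex set of densities the local information suffices. The upper half of the hypo-SLLN, at the true density alone, gives consistency under Kullback–Leibler support. If that inequality fails by at most $\Delta$, the posterior is asymptotically confined to total variation radius $1-e^{-\Delta}$, and this radius is attained. The proof goes through the tests of Schwartz (1965), but it produces them even when maximum likelihood is inconsistent and the conditions on suprema of Salinetti and of Walker and Hjort fail.

The natural explanation, concavity of the log-likelihood, turns out to be insufficient. We construct an exponential family, on a closed convex subset of $\ell^1$, that has every ingredient of Salinetti's argument except local compactness. For a prior with full Kullback–Leibler support, its posterior is inconsistent outside a countable set. By comparison, the counterexample of Barron et al. (1999) fails at a single density. Bariletto and Walker (2025), who proved this, asked whether the set of inconsistency must always be topologically small.

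Section 2 fixes the setting and Section 3 develops the tools. Section 4 contains the consistency theorem. Section 5 gives the counterexamples and the threshold $0<p\le1$. Section 6 gives the characterization by reflexivity.

## 2. PROBLEM SETTING

Let $E$ be a Borel subset of a Euclidean space, with a $\sigma$-finite measure $\lambda$. A *model* is a family $\{f_\theta:\theta\in\Theta\}$ of probability densities, distinct in $L_1(\lambda)$, with laws $P_\theta$. We give $\Theta$ the total variation metric
$$d(\theta,\theta')=\tfrac12\int|f_\theta-f_{\theta'}|\,d\lambda ,$$
which induces the Hellinger topology, and assume $f_\theta(x)$ jointly measurable. The model is *closed* if it is closed in $L_1(\lambda)$.

The observations $X_1,X_2,\dots$ are i.i.d. with law $P_0=P_{\theta_0}$ and density $f_0$, and "a.s." refers to their joint law. Their empirical measure is $\mathbb P_n$, and $Ph$ stands for $\int h\,dP$. Put $g_\theta=f_\theta/f_0$, with $g_\theta=\infty$ where $f_0=0$, and
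$$L_n(\theta)=\prod_{i\le n}g_\theta(X_i),\qquad H_n(\theta)=\frac1n\log L_n(\theta),\qquad H_0(\theta)=-K(\theta_0,\theta),$$
where $K$ is the Kullback–Leibler divergence.

A prior $\Pi$ has posterior $\Pi_n(d\theta)\propto L_n(\theta)\Pi(d\theta)$. The posterior is *consistent* at $\theta_0$ if $\Pi_n(A_r)\to0$ a.s. for all $r>0$, where $A_r=\{\theta:d(\theta,\theta_0)\ge r\}$. The support condition is

**(A)** $\Pi\{\theta:K(\theta_0,\theta)<\delta\}>0$ for all $\delta>0$.

The upper hypo-limit of $H_n$ is the random function
$$H^*(\theta)=\inf_{\delta>0}\ \limsup_{n\to\infty}\ \sup_{d(\theta',\theta)<\delta}H_n(\theta').$$
The *hypo-SLLN* holds if, a.s., every $\theta$ satisfies $H^*(\theta)\le H_0(\theta)$ and is the limit of some $\theta_n$ with $\liminf H_n(\theta_n)\ge H_0(\theta)$. By Theorem 3.4 of Salinetti (2003), it follows from the following condition of Wald's type.

**(W)** The model is closed, and $\theta\mapsto f_\theta(x)$ is upper semicontinuous for $P_0$-almost all $x$. Every parameter has a neighborhood on which the functions $\log g_\theta$ have a common $P_0$-integrable upper bound.

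For real $p$ and $0<\alpha<1$, the *$p$-mean* of two densities is
$$\big((1-\alpha)f^p+\alpha f'^{\,p}\big)^{1/p}\quad(p\ne0),\qquad f^{1-\alpha}f'^{\,\alpha}\quad(p=0).$$
For $p\le0$ it is zero wherever $f$ or $f'$ is. The model is *$p$-convex* if each $p$-mean of two of its densities is a.e. a positive multiple of one of its densities. Such means are studied by Amari (2007). The case $p=1$ is ordinary convexity, and $p=0$ is the convexity of exponential families. For $p>0$, induction extends the property to $p$-means of finitely many densities.

Call $A\subset\Theta$ *testable* if $\sup_{\theta\in A}P_\theta^N\phi<P_0^N\phi$ for some $N$ and some measurable $\phi:E^N\to[0,1]$. We use two classical facts.

**(T1)** If $A$ is not testable, then for all $N$ and $\eta>0$ there is a finitely supported probability $Q$ on $A$ such that $\int P_\theta^N\,Q(d\theta)$ is within $\eta$ of $P_0^N$ in total variation. This is the Hahn–Banach theorem in $L_1(\lambda^N)$; see Kraft (1955).

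**(T2)** A testable set admits tests whose two error probabilities are uniformly exponentially small. Hence finite unions of testable sets are testable. Under (A), the posterior mass of a testable Borel set tends to zero exponentially fast, a.s. (Schwartz, 1965).

## 3. WEAK CONVERGENCE AND OSCILLATION OF DENSITIES

The first step turns the absence of tests into a weakly convergent sequence. It shrinks alternatives towards $f_0$, a device familiar from Wang (1985) and van de Geer (1993).

**Proposition 3.1.** *Let the model be $p$-convex with $0<p\le1$, and let $H^*(\theta_0)<\infty$ a.s. Then every non-testable set $A$ contains a sequence $\theta_m$ with $f_{\theta_m}\to f_0$ weakly in $L_1(\lambda)$.*

*Proof.* Take $Q_N$ from (T1) with $\eta=1/N$, and let $D$ be the countable union of their supports.

For $\theta\in D$ and rational $\alpha\in(0,1/2]$, let $\theta^\alpha$ be the normalized $p$-mean of $f_0$ and $f_\theta$, with weight $\alpha$ on $f_\theta$. The $p$-mean is at most the arithmetic mean, so normalization does not decrease it. Thus, a.e.,
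$$f_{\theta^\alpha}\ge(1-\alpha)^{1/p}f_0,\qquad f_{\theta^\alpha}\ge\alpha^{1/p}\max(f_0,f_\theta).$$
The first inequality gives $d(\theta^\alpha,\theta_0)\le1-(1-\alpha)^{1/p}$. The second gives $H_n(\theta^\alpha)\ge p^{-1}\log\alpha+\mathbb P_n\log^+g_\theta$ a.s. Since $H^*(\theta_0)<\infty$, the variables
$$V_n=\sup_{\theta\in D}\mathbb P_n\log^+g_\theta$$
have an a.s. finite upper limit. By the Hewitt–Savage law that limit is constant. Hence $P_0^n(V_n>C)\to0$ for some $C>0$.

Let $D_m=\{\theta\in D:P_\theta(m\wedge\log^+g_\theta)>C+1\}$. For $\theta\in D_m$ and $n\ge2m^2$, Chebyshev's inequality gives $P_\theta^n(V_n>C)\ge1/2$. Therefore, for $N\ge n$,
$$\tfrac12Q_N(D_m)\le P_0^n(V_n>C)+1/N .$$
Letting $N$ and then $n$ tend to infinity shows that $Q_N(D_m)\to0$ for each $m$.

For a Borel set $F$, the first two moments of $P_\theta(F)$ under $Q_N$ tend to $P_0(F)$ and $P_0(F)^2$. So $P_\theta(F)\to P_0(F)$ in $Q_N$-probability. Let $\{F_i\}$ be a countable algebra generating the Borel sets. We can now choose $\theta_m\in D\setminus D_m$ with $|P_{\theta_m}(F_i)-P_0(F_i)|\le1/m$ for $i\le m$.

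Since $\theta_m\notin D_m$, Markov's inequality gives, for every $F$ and $0<M\le m$,
$$P_{\theta_m}(F)\le e^MP_0(F)+(C+1)/M .$$
Applying this to $F\triangle F_i$ yields
$$\limsup_m|P_{\theta_m}(F)-P_0(F)|\le(e^M+1)P_0(F\triangle F_i)+(C+1)/M .$$
Take the infimum over $i$, then let $M\to\infty$. We obtain setwise convergence, which is weak convergence in $L_1(\lambda)$. □

Next, a sequence converging weakly but not strongly must overfit almost every sample, by an explicit amount. The argument is in the spirit of Young measures and of Talagrand's (1987) description of classes that are not Glivenko–Cantelli.

**Proposition 3.2.** *Let densities $f_m$ converge weakly in $L_1(\lambda)$ to $f_0$, at total variation distance at least $r\in(0,1)$ from $f_0$. Put $g_m=f_m/f_0$. There is a measurable $G:E\to[1,\infty]$ with*
$$P_0\log G\ge-\log(1-r)$$
*and with the following property for every $n$ and $P_0^n$-almost every $(x_1,\dots,x_n)$. Whenever $\gamma_i<G(x_i)$ for all $i\le n$, infinitely many $m$ satisfy $g_m(x_i)>\gamma_i$ for all $i\le n$.*

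*Proof.* We have $g_m\to1$ weakly in $L_1(P_0)$, so the $g_m$ are uniformly integrable. Pass to a subsequence along which $1\{g_m>q\}\to\beta_q\ge0$ weak* in $L_\infty(P_0)$, for every rational $q>0$. Define $G(x)=\sup\{q:\beta_q(x)>0\}$, with $\sup\emptyset=0$.

Fix positive rationals $q_1,\dots,q_n$, and let $B_m=\prod_i\{g_m>q_i\}\subset E^n$. Testing against product functions shows that $1_{B_m}\to\prod_i\beta_{q_i}(x_i)$ weak* in $L_\infty(P_0^n)$. The limit therefore vanishes a.e. on $\bigcap_{m\ge k}B_m^c$, for each $k$. So almost every point at which it is positive lies in infinitely many $B_m$. There are countably many choices of the $q_i$, and the asserted property follows.

Let $q$ be rational and $F\subset\{G<q\}$ measurable. Then $P_0(F\cap\{g_m>q\})\to0$, and uniform integrability gives
$$\int_F(g_m-q)^+dP_0\to0. \tag{1}$$
For $q<1$ this implies $P_0(F)\le qP_0(F)$. Thus $G\ge1$ a.e., and we may take $G\ge1$ everywhere.

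For $q>1$ and $y\ge0$ we have $(1-y)^+\le1-y/q+(y-q)^+/q$. Hence (1) gives
$$\limsup_m\int_F(1-g_m)^+dP_0\le(1-1/q)P_0(F).$$
Fix $k$. Apply this to $F=\{(j-1)/k<1/G\le j/k\}$ with $q=k/(j-1)$, for $j=2,\dots,k$. On $\{1/G\le1/k\}$ use $(1-g_m)^+\le1$. Summing,
$$r\le\limsup_mP_0(1-g_m)^+\le1-P_0(1/G)+1/k .$$
Thus $P_0(1/G)\le1-r$, and Jensen's inequality completes the proof. □

For counterexamples we use the following form of a construction of Barron (1988); see also Barron et al. (1999).

**Proposition 3.3.** *Suppose that $K(\theta_0,\vartheta_k)\to0$ for some $\vartheta_k\ne\theta_0$. Suppose also that $\theta_1,\theta_2,\dots$ satisfy, for each $n$,*
$$M^{-1}\sum_{m\le M}L_n(\theta_m)\to1\quad\text{in probability as }M\to\infty. \tag{2}$$
*Then some prior satisfying (A) has $\Pi_n\{\theta_1,\theta_2,\dots\}\to1$ a.s.*

*Proof.* Each $L_n(\vartheta_k)$ tends to zero a.s. The tail $\sum_{k>J}2^{-k}L_n(\vartheta_k)$ is a nonnegative supermartingale starting at $2^{-J}$. By the maximal inequality, $R_n=\sum_k2^{-k}L_n(\vartheta_k)\to0$ a.s.

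Choose $N_1<N_2<\cdots$ such that $\sup_{n\ge N_j}R_n\le4^{-j}$ with probability at least $1-2^{-j}$. Choose $M_j$ such that, with probability at least $1-2^{-j}$, the average in (2) with $M=M_j$ exceeds $1/2$ for all $n\le N_{j+1}$. Let $Q_j=M_j^{-1}\sum_{m\le M_j}\delta_{\theta_m}$ and
$$\Pi=\tfrac12\sum_k2^{-k}\delta_{\vartheta_k}+\tfrac12\sum_j2^{-j}Q_j .$$
By Borel–Cantelli, a.s. for large $j$ and $N_j\le n\le N_{j+1}$, the posterior odds against $\{\theta_1,\theta_2,\dots\}$ are at most $2^{1-j}$. □

Condition (2) holds if, under $P_0$, the $g_{\theta_m}$ are independent, uniformly bounded and of mean one. It also holds if they are i.i.d. with mean one conditionally on some random variable.

## 4. POSTERIOR CONSISTENCY WITHOUT A TIGHTNESS ASSUMPTION

**Theorem 4.1.** *Let $0\le\Delta<\infty$, and suppose that one of the following holds:*

*(i) the model is convex and $H^*(\theta_0)\le\Delta$ a.s.;*

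*(ii) the model is closed and $p$-convex with $0<p\le1$, and for each $\theta$, $H^*(\theta)\le\Delta$ a.s.*

*Then $A_r$ is testable for every $r>1-e^{-\Delta}$. Under (A), $\Pi_n(A_r)\to0$ exponentially fast, a.s. In particular, on such models the hypo-SLLN and (A) imply posterior consistency.*

*Proof.* In case (i) put $p=1$. Suppose that $A_r$ is not testable for some $r$ with $1-e^{-\Delta}<r<1$. Proposition 3.1 gives densities $f_m$, with parameters in $A_r$, converging weakly to $f_0$.

The functions $u_m=f_m^p$ have norm one in $L_{1/p}(\lambda)$. Along a subsequence they converge weakly to some $u\ge0$. For $p<1$ this follows from reflexivity, and for $p=1$ we have $u=f_0$.

The limit $u$ is not zero. Otherwise $P_0g_m^p=\int u_mf_0^{1-p}d\lambda\to0$, so $g_m\to0$ in probability. This is incompatible with uniform integrability and $P_0g_m\to1$. Put
$$f_*=u^{1/p}\Big/\int u^{1/p}d\lambda .$$

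Let $v$ be a finite convex combination of the $u_m$ with rational weights. By $p$-convexity, the normalization of $v^{1/p}$ is the density of some $\theta_v\in\Theta$. Since $\int v^{1/p}d\lambda\le1$,
$$f_{\theta_v}\ge v^{1/p}\quad\text{a.e.} \tag{3}$$
There are countably many $v$, so a.s. (3) holds for all of them at all observations.

If $v\to u$ in the norm of $L_{1/p}$, then $f_{\theta_v}\to f_*$ in $L_1$. Such $v$ exist by Mazur's theorem. Hence $f_*$ is the density of some $\theta_*\in\Theta$: by closedness in case (ii), while $\theta_*=\theta_0$ in case (i). This parameter is not random.

Apply Proposition 3.2 to the subsequence. Fix a sample path outside the null sets, an integer $n$, and numbers $0<\gamma_i<G(X_i)$. The set
$$J=\{m:g_m(X_i)>\gamma_i\text{ for all }i\le n\}$$
is infinite. Mazur's theorem, applied to $(u_m)_{m\in J}$, gives combinations $v$ that use only indices in $J$ and have $\theta_v$ arbitrarily close to $\theta_*$. They satisfy $v(X_i)^{1/p}\ge\gamma_if_0(X_i)$, so (3) gives $H_n(\theta_v)\ge n^{-1}\sum_i\log\gamma_i$. Letting $\gamma_i\uparrow G(X_i)$, we obtain
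$$\sup_{d(\theta,\theta_*)<\delta}H_n(\theta)\ge\mathbb P_n\log G\qquad\text{for all }n\text{ and all }\delta>0 .$$
By the ordinary strong law, a.s.,
$$H^*(\theta_*)\ge P_0\log G\ge-\log(1-r)>\Delta ,$$
a contradiction. The statement on posteriors follows from (T2). Under the hypo-SLLN we can take $\Delta=0$, because $H_0\le0$. □

*Remark.* Salinetti allows any metric satisfying her condition (B), that every neighborhood of $\theta_0$ contains a Kullback–Leibler neighborhood. Suppose that the chosen versions of the densities are closed under pointwise mixing. The midpoint $\theta'$ of $\theta_0$ and $\theta$ then satisfies $K(\theta_0,\theta')\le d(\theta,\theta_0)$ and $H_n(\theta')\ge H_n(\theta)/2$. So the hypo-SLLN in any such metric implies (i) with $\Delta=0$, and gives Hellinger consistency under (A).

**Example 1.** [*The radius is sharp*] Let $\Delta>0$ and $f_0=1$ on $[0,1]$. Take independent sets $B_m$ of Lebesgue measure $e^{-\Delta}$, and put $f_m=e^\Delta1_{B_m}$. On the convex hull of $f_0,f_1,\dots$ all densities are at most $e^\Delta$, so $H^*\le\Delta$.

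Proposition 3.3 applies with $\theta_m=f_m$ and $\vartheta_k=(kf_0+f_1)/(k+1)$. The resulting posterior concentrates on $\{f_1,f_2,\dots\}$, whose elements are at distance exactly $1-e^{-\Delta}$ from $f_0$.

**Example 2.** [*Maximum likelihood may fail*] On $[0,\infty)$ let $f_0=1_{[0,1)}$ and
$$f_m=2\cdot1_{B_m}+\tfrac121_{[m,m+1)},\qquad m\ge1,$$
where the $B_m\subset[0,1)$ are independent sets of measure $1/4$. The model consists of all countable mixtures $f_a=\sum_{m\ge0}a_mf_m$. The masses of the intervals $[m,m+1)$ show that $d$ is equivalent to the $\ell^1$ distance between the weights. Since also $f_a\le2$, condition (W) holds. Theorem 4.1 gives consistency under (A).

However, a.s. every initial sample lies in infinitely many $B_m$. The supremum of $H_n$ is therefore $\log2$, even outside any compact set. Every maximizer has $a_0=0$, and is at distance at least $1/2$ from $f_0$. Thus Propositions 4.1 and 4.4 of Salinetti (2003) do not apply. Neither does the condition $\sup_\Theta H_n\to0$ of Walker and Hjort (2001).

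## 5. THE LIMITS OF CONVEXITY

On $[0,1]$ with Lebesgue measure, let $S_1,S_2,\dots$ be independent positive variables with Laplace transform $e^{-\sqrt u}$. Define
$$\Theta=\{t\in\ell^1:t_m\ge2^{-m}\text{ for all }m\ge1\},\qquad f_t=\exp\Big(\sum_mt_m-\sum_mt_m^2S_m\Big). \tag{4}$$
These are probability densities. Under $P_t$ the $S_m$ are independent, with
$$P_te^{-uS_m}=\exp\big(t_m-\sqrt{t_m^2+u}\big),\qquad P_tS_m=\frac1{2t_m},\qquad \operatorname{Var}_tS_m=\frac1{4t_m^3}. \tag{5}$$
They are the times at which independent Brownian motions with drifts $\sqrt2\,t_m$ first reach $1/\sqrt2$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Proposition 5.1.** *The model (4) is closed and $0$-convex, and its Hellinger topology is the $\ell^1$ topology. The map $t\mapsto\log f_t(x)$ is concave for every $x$. Under every true parameter, (W) holds and $H_0$ is strictly concave where finite.*

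*Proof.* The geometric mean $f_t^{1-\alpha}f_s^\alpha$ is proportional to $f_v$, where $v_m^2=(1-\alpha)t_m^2+\alpha s_m^2$. Write $v=t\circ s$ when $\alpha=1/2$. Then
$$\sqrt{f_tf_s}=e^{-\rho(t,s)}f_{t\circ s},\qquad\rho(t,s)=\sum_m\Big(\sqrt{\tfrac{t_m^2+s_m^2}2}-\tfrac{t_m+s_m}2\Big), \tag{6}$$
so $e^{-\rho}$ is the Hellinger affinity.

The $m$th term of $\rho$ lies between $1/8$ and $1/4$ times $(t_m-s_m)^2/(t_m+s_m)$. With the Cauchy–Schwarz inequality this gives
$$\frac{\|t-s\|^2}{8\,(2\|t\|+\|t-s\|)}\le\rho(t,s)\le\frac{\|t-s\|}4 .$$
So the two topologies agree. Also, a Hellinger Cauchy sequence is bounded, and then Cauchy, in $\ell^1$. The model is therefore closed.

Concavity is clear, and upper semicontinuity follows from Fatou's lemma. Further,
$$\log(f_s/f_t)\le\|s\|+\sum_mt_m^2S_m ,$$
and the sum has $P_t$-mean $\|t\|/2$. This proves (W). Finally, (5) gives
$$K(t,s)=\sum_m\frac{(s_m-t_m)^2}{2t_m}, \tag{7}$$
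which is strictly convex in $s$ where finite. □

Let $\mathcal D$ be the countable set of $s\in\Theta$ such that all $s_m^2$ are rational and $s_m=2^{-m}$ for all large $m$. It is stable under $\circ$. By (7), $\inf_{s\in\mathcal D}K(t,s)=0$ for every $t\in\Theta$.

**Theorem 5.2.** *In the model (4) there is a prior, carried by $\mathcal D$, that satisfies (A) at every parameter and whose posterior is consistent at $t$ if and only if $t\in\mathcal D$. For each $t\notin\mathcal D$ there is a non-random sequence of sample sizes along which*
$$\Pi_n\{s:\|s-t\|<1/2\}\to0\qquad P_t^\infty\text{-a.s.}$$

*Proof. The prior.* If $s\in\mathcal D$ and $s_m=2^{-m}$, let $s[m]\in\mathcal D$ be obtained by raising that coordinate to $\sqrt{1+4^{-m}}$. Then
$$W_m=f_{s[m]}/f_s=\exp\big(\sqrt{1+4^{-m}}-2^{-m}-S_m\big)\le e .$$
Under any $P_t$ the $W_m$ are independent. They have mean at least one, by (5) and because $\sqrt{1+y^2}-y$ is decreasing in $y$.

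Enumerate $\mathcal D$ as $s^1,s^2,\dots$. For $k\ge2$, let $\delta_k=\min_{j<k}\rho(s^j,s^k)>0$, and let $\ell_k$ be the largest index of the points $s^j\circ s^k$ with $j<k$.

Apart from a constant, $\log(f_{s^k}/f_{s^j})$ is a finite linear combination of the $S_m$. By (5) and $t_m\ge2^{-m}$, its variance under $P_t$ has a bound $\sigma_{jk}^2$ that does not depend on $t$. Choose $N_1<N_2<\cdots$ so that, for $k\ge2$,
$$\sum_{j<k}\frac{\sigma_{jk}^2}{N_k\delta_k^2}\le2^{-k},\qquad4^{\ell_k}e^{-N_k\delta_k/2}\le2^{-k}. \tag{8}$$

Let $I_k$ be a finite set of at least $2^{k+2}N_ke^{2N_k}$ indices $m\ge k$ with $s^k_m=2^{-m}$. Let $Q_k$ be uniform on $\{s^k[m]:m\in I_k\}$, and put
$$\Pi\propto\sum_k\big(4^{-k}\delta_{s^k}+2^{-k}Q_k\big).$$
Its atoms are the points of $\mathcal D$, so (A) holds everywhere. The posterior is consistent at every atom by the theorem of Doob (1949).

*Two likelihood estimates.* Let the true parameter be $t\notin\mathcal D$. The variables $\prod_{i\le n}W_m(X_i)$, for $m\in I_j$, are independent, lie in $[0,e^n]$ and have mean at least one. Their average is below $1/2$ with probability at most $4e^{2n}/|I_j|$. By Borel–Cantelli, a.s. for all large $j$,
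$$\int L_n\,dQ_j\ge\tfrac12L_n(s^j)\qquad\text{for all }n\le N_j . \tag{9}$$

Call $k$ a *record* if $K(t,s^k)\le K(t,s^j)$ for all $j<k$. These divergences are positive with infimum zero, so there are infinitely many records. For a record $k$ and $j<k$, the $P_t$-mean of $\log(f_{s^k}/f_{s^j})$ is nonnegative. Chebyshev's inequality, (8) and Borel–Cantelli give, a.s. for all large records $k$,
$$L_{N_k}(s^k)\ge e^{-N_k\delta_k}L_{N_k}(s^j)\qquad\text{for all }j<k. \tag{10}$$

*The posterior at records.* Take $n=N_k$ for a large record $k$, and put
$$T_n=\sum_j\Big(4^{-j}L_n(s^j)+2^{-j}\int L_n\,dQ_j\Big).$$
For $j\ge k$, (9) gives $4^{-j}L_n(s^j)\le2^{1-j}T_n$. For $j<k$, (6) and (10) give
$$4^{\ell_k}T_n\ge L_n(s^j\circ s^k)\ge e^{n\delta_k}\sqrt{L_n(s^j)L_n(s^k)}\ge e^{n\delta_k/2}L_n(s^j),$$
so $L_n(s^j)\le2^{-k}T_n$ by (8). Altogether,
$$\sum_j4^{-j}L_n(s^j)\le5\cdot2^{-k}\,T_n .$$

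Along the records, the posterior therefore concentrates on the points $s^j[m]$ with $m\in I_j$. Such a point has $m$th coordinate greater than one, and $m\ge j$. Since $t_m\to0$, only finitely many of them lie within $1/2$ of $t$. These form a testable set, because they differ from $t$, and its posterior mass tends to zero by (T2). □

Two further examples cover the remaining values of $p$. Both use Lebesgue measure on $[0,1]$ and $f_0=1$.

**Example 3.** [*The case $p<0$*] Let $\xi_0,\xi_1,\dots$ be the binary digits of $x$. For $s\in[0,1]$ and finite $I\subset\{1,2,\dots\}$, let
$$f_{s,I}\propto(1+s\xi_0)^{1/p}\prod_{m\in I}\xi_m .$$
A $p$-mean of $f_{s,I}$ and $f_{s',I'}$ is proportional to some $f_{s'',I\cup I'}$, so the model is $p$-convex. Densities with different $I$ are at distance at least $1/2$. For fixed $I$ they form a compact arc, and are bounded and pointwise continuous in $s$. Hence (W) holds.

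Proposition 3.3, with $\theta_m=(0,\{m\})$ and $\vartheta_k=(1/k,\emptyset)$, gives a prior satisfying (A) with an inconsistent posterior.

**Example 4.** [*The case $p>1$*] Take independent variables $Y,U_1,U_2,\dots$, where the $U_m$ are uniform and
$$2\le Y<\infty,\qquad P_0\log Y<\infty,\qquad P_0Y^{1-1/p}=\infty .$$
Put $g_m=Y\,1\{U_m\le1/Y\}$. Given $Y$, these are i.i.d. and nondegenerate, with mean one. For nonnegative $a=(a_0,a_1,\dots)\in\ell^1$ let
$$F_a=\Big(a_0+\sum_{m\ge1}a_mg_m^p\Big)^{1/p}.$$
The function $F_a$ determines $a$, and the model $\{F_a:\int F_a=1\}$ is $p$-convex.

We claim that if densities $F_{a^k}$ converge in $L_1$ to $F$, then $(a^k)$ is relatively compact in $\ell^1$. Every coordinate is at most one, so it suffices to show that the tails are uniformly small. Suppose instead that $\sum_{m>m_k}a_m^k\ge s>0$ along a subsequence, with $m_k\to\infty$. After passing to a further subsequence, one of two cases occurs.

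*First case:* $\max_{m>m_k}a_m^k\to0$. Scale the tail down to weights $b^k$ with sum $s$. Chebyshev's inequality given $Y$ shows that $\sum_mb_m^kg_m^p\to sY^{p-1}$ in probability. Fatou's lemma then gives $\int F_{a^k}\to\infty$, which is impossible.

*Second case:* $a^k_{j_k}\ge c>0$ with $j_k\to\infty$. Replace $U_{j_k}$ by an independent copy. This changes $F^p$ by $o(1)$ in probability, because $F$ can be approximated in probability by functions of finitely many of the variables. The same is then true of $F_{a^k}^p$. But $F_{a^k}^p$ changes by at least $c$ with the fixed positive probability $P_0[2Y^{-1}(1-Y^{-1})]$. This proves the claim.

Since $|F_a^p-F_b^p|\le\|a-b\|Y^p$, any limit point $a$ of $(a^k)$ has $F_a=F$ a.e., and so it is unique. Thus the model is closed, and convergence in $d$ implies convergence in $\ell^1$. The densities are consequently pointwise continuous in the parameter and locally bounded by a multiple of $Y$. So (W) holds.

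Apply Proposition 3.3 with $\theta_m=g_m$ and $\vartheta_k\propto(1+g_1^p/k)^{1/p}$, for which $K(\theta_0,\vartheta_k)\le\log(1+k^{-1/p})$. Each $g_m$ is at distance $P_0(1-1/Y)\ge1/2$ from $f_0$, so the posterior is inconsistent.

Theorems 4.1 and 5.2, Proposition 5.1 and these two examples together give the threshold.

**Theorem 5.3.** *Let $p$ be real. The hypo-SLLN and (A) imply posterior consistency in every closed $p$-convex model if and only if $0<p\le1$. For every other $p$ there is a counterexample satisfying (W).*

## 6. CONCAVE LOG-LIKELIHOODS AND REFLEXIVITY

We now consider convexity in the parameter. Let $\mathbb B$ be a separable Banach space. By a *concave model in $\mathbb B$* we mean a model such that:

- $\Theta$ is a closed bounded convex subset of $\mathbb B$;
- the norm induces the Hellinger topology on $\Theta$;
- $\theta\mapsto\log f_\theta(x)\in[-\infty,\infty)$ is concave for every $x$.

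In her reply to the discussion, Salinetti suggested combining weak compactness with the stronger Mosco form of hypo-convergence, following Dong and Wets (2000). For concave models the ordinary form suffices, and weak compactness of balls is exactly what the space must supply.

**Theorem 6.1.** *The hypo-SLLN and (A) imply posterior consistency in every concave model in $\mathbb B$ if and only if $\mathbb B$ is reflexive.*

*Proof.* Let $\mathbb B$ be reflexive, so that $\Theta$ is weakly compact and weakly metrizable. Suppose that $A_r$ is not testable for some $r\in(0,1)$. Finite unions of testable sets are testable. By compactness there is therefore a point $\theta_*$, with a decreasing base of weak neighborhoods $O_k$, such that no $A_r\cap O_k$ is testable.

For $\theta\in A_r$ we have $\int\sqrt{f_\theta f_0}\,d\lambda\le\sqrt{1-r^2}=:e^{-c}$, where $c>0$. Markov's inequality applied to $L_n(\theta)^{-1/2}$ gives
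$$P_\theta^n\{H_n(\theta)\le c\}\le e^{-nc/2}.$$

Apply (T1) to $A_r\cap O_k$, with $N=n$ and $\eta=1/k$. Let $F_{n,k}$ be the event that $H_n>c$ somewhere on the support of the resulting measure. Then $P_0^n(F_{n,k})\ge1-e^{-nc/2}-1/k$, and hence
$$P_0^n\Big(\limsup_kF_{n,k}\Big)\ge1-e^{-nc/2}.$$

By Borel–Cantelli, a.s. for all large $n$, the set $\{H_n>c\}$ meets every $O_k$. This set is convex, so $\theta_*$ lies in its norm closure. Thus $H^*(\theta_*)\ge c>0$, contradicting the hypo-SLLN. Consistency follows from (T2).

Now let $\mathbb B$ be non-reflexive. It then contains a bounded basic sequence $(e_m)$ on which some continuous linear functional $\varphi$ equals one (Singer, 1962; Pełczyński, 1962). As in Milman and Milman (1964), such a sequence embeds the positive cone of $\ell^1$.

To see this, put $Tt=\sum_mt_me_m$, which defines a continuous linear injection. Suppose that $t^k\ge0$ and $Tt^k\to y=\sum_mt_me_m$. The coordinates of $t^k$ converge to those of $t$, and
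$$\|t^k\|=\varphi(Tt^k)\to\varphi(y)=\sum_mt_m .$$
By Scheffé's lemma, $t^k\to t$ in $\ell^1$.

Hence $T$ maps the part $\{\|t\|\le2\}$ of the parameter set in (4) affinely and homeomorphically onto a closed bounded convex subset of $\mathbb B$. By Proposition 5.1 this gives a concave model in $\mathbb B$ satisfying (W).

Take the true parameter $\tau=(2^{-m})_{m\ge1}$. Put $\theta_m=\tau[m]$, and let $\vartheta_k$ be $\tau$ with its first coordinate raised by $1/k$. All these points have norm at most two, and $K(\tau,\vartheta_k)\to0$ by (7). Under $P_\tau$ the ratios $W_m$ are independent, bounded by $e$ and of mean one. Proposition 3.3 applies. Since $\|\tau[m]-\tau\|>1/2$, the resulting posterior is inconsistent. □

## 7. CONCLUSIONS AND OPEN QUESTIONS

In the Hellinger topology and under (A), whether tightness must be checked separately depends on the kind of convexity. On convex sets of densities, and on closed $p$-convex models with $0<p\le1$, it need not be. Averages of oscillating densities converge strongly while still overfitting the sample, and the hypo-SLLN detects this. In the family (4), averages of the parameters $\tau[m]$ stay far from $\tau$, so the oscillations remain invisible to any local condition.

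The priors in the counterexamples are constructed for the purpose, and nothing here suggests that commonly used priors behave in the same way. The tests in Theorem 4.1 are obtained non-constructively, and we give no contraction rates. It remains open whether a quantitative hypo-SLLN at $\theta_0$ yields such rates on convex models, and whether the radius $1-e^{-\Delta}$ is best possible when $0<p<1$.
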